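# Round-robin Play in Concave Pro-rata Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulations by Johnson, Diamandis, Evans, de Valence and Angeris suggest that best responses quickly reach the equilibrium of a concave pro-rata game. We determine how quick this can be when $n$ unconstrained players take turns in a fixed order and the payout is differentiable. If the payout is $C^3$ near its break-even point, reaching relative error $\varepsilon$ takes
$$(1+o(1))\,\frac{n^2}{4\pi^2}\log\frac1\varepsilon+O(n^2)$$
rounds, from the worst start and also from an empty pool. The leading constant does not depend on the payout, and the scaling limit of play is the viscous Burgers equation. Without the $C^3$ assumption, we prove a worst-start lower bound of $\Omega(n+\log(1/\varepsilon))$ rounds for large $n$ and $\varepsilon\le1/50$. A payout that depends on $n$ attains this bound. For fixed $\varepsilon\le 1/50$, every growth rate $n^{1+\alpha}$ with $0<\alpha\le1$ is attained by a payout that does not depend on $n$.

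## Introduction

A batched exchange merges the orders in a block into one trade and splits the proceeds in proportion to order size. Johnson et al. [JDE+23] model arbitrage on such an exchange as a concave pro-rata game and identify its unique equilibrium. Their evidence that players find this equilibrium is numerical: iterated best responses converge, in a number of iterations that grows superlinearly with the number of players.

Read literally, their update rule is simultaneous. As in the Cournot model [The60], that rule is unstable once there are five players (see §1). We therefore study its standard alternative, in which players respond in turn. A *round* consists of one move by each player.

The closest known result concerns the payout $f(t)=t-t^2$. Round-robin play is then linear, and is cyclic coordinate descent for the matrix $I+\mathbf 1\mathbf 1^T$. On matrices of this form, the error contracts by $1-\Theta(1/n^2)$ per round; see Sun and Ye [SY21] and Lee and Wright [LW19]. For lottery contests with identical players, Ghosh and Goldberg [GG23] prove convergence in $O(n\log(n/\varepsilon))$ uniformly random moves after a warm-up, and examine round-robin play by simulation. Ghosh [Gho26] treats aggregative games in continuous time.

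The linear case does not settle the general one. For a smooth payout, the nonlinear terms act on the same time scale as the linear ones. For a less smooth payout, they can change the exponent. For the differentiable payouts defined in §1, and large $n$, we prove the following.

- Every payout needs $\Omega(n+\log(1/\varepsilon))$ rounds from some start when $\varepsilon\le1/50$. For each $n$, some payout achieves this from every start.
- If $f'$ is $\alpha$-Hölder at the break-even point, then $\Omega(n^{1+\alpha})$ rounds are needed from some start. For fixed $\varepsilon\le 1/50$, this is tight for each $0<\alpha\le1$.
- All payouts that are $C^3$ near the break-even point have the same worst-start convergence time, to leading order as $n\to\infty$ and $\varepsilon\to0$. With high probability, the random start used in [JDE+23] is just as slow.

Several of our tools are borrowed. The potential is of the type in [DHZ06, Ewe17], and our estimates of its decay adapt those of Nash [Nas58] and of distributed averaging [NOOT09]. The change of variables in §2.2 is a discrete Hopf–Cole transformation [Hop50, Col51]. The pairing of excess with deficit in §3 is in the spirit of Glimm's interaction functional [Gli65].

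**This paper.** We define the dynamics in §1 and prove the bounds that hold for every payout. In §2 we find the exact rate and the scaling limit for smooth payouts. The faster examples are in §3, and §4 returns to batched exchanges.

## 1 The iterated game

A player who contributes $x\ge0$ while the others contribute a total of $y$ receives
$$U(x,y)=\frac{x}{x+y}f(x+y),$$
with $U(0,0)=0$. Throughout, a *payout* is a continuous concave function $f:\mathbf R_+\to\mathbf R$ that is differentiable on $(0,\infty)$, with $f(0)=f(w)=0$ and $f>0$ on $(0,w)$ for some *break-even point* $w>0$. We rescale so that $w=1$, and write $m\in(0,1)$ for the largest maximizer of $f$. There are $n\ge2$ players.

**Best responses.** The best response to $y\ge1$ is $0$. For $y=0$ we break any tie by choosing $m$. For $0<y<1$, the player picks the total $X\in(y,1)$ that maximizes $(1-y/X)f(X)$. The first order condition forces $f'(X)<0$ and reads $y=Y(X)$, where
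$$Y(X)=\frac{X^2}{X-f(X)/f'(X)},\qquad m<X\le1 .$$

The denominator is the point where the tangent at $X$ crosses zero. It is nonincreasing in $X$, because a later tangent starts no higher than an earlier one and falls at least as steeply. Setting $Y(m)=0$, we see that $Y$ is a continuous increasing bijection from $[m,1]$ to $[0,1]$ and that $Y(X)/X^2$ is nondecreasing. For distinct $X,X'\in[m,1]$, in either order, this gives
$$\frac{Y(X')-Y(X)}{X'-X}\ \ge\ \frac{Y(X)}{X}\Big(1+\frac{X'}{X}\Big).\tag{1}$$

Call $s=1-X$ the *slack*. A best response that leaves slack $s\in[0,1-m]$ has size
$$\psi(s)=X-Y(X)=\frac{Xf(X)}{f(X)-Xf'(X)}.\tag{2}$$
The function $\psi$ is continuous, it is positive for $s>0$, and $\psi(s)/s\to1$ as $s\downarrow0$. Hence there is a $K\ge1$ with
$$s/K\le\psi(s)\le Ks .$$

At the equilibrium of [JDE+23], everyone plays $a=q/n$, where $q$ is the unique solution of $Y(q)/q=1-1/n$. The equilibrium slack $s^\star=1-q$ satisfies $\psi(s^\star)=a$, so $s^\star\le K/n$.

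**Simultaneous play.** Suppose $f$ is $C^2$ near $q$. The best response has slope $-1+1/Y'(q)$ at equilibrium, and (1) gives $Y'(q)\ge2(1-1/n)$. The simultaneous update therefore has an eigenvalue at most $-(n-2)/2$, in the direction $\mathbf 1$. It is unstable for $n\ge5$.

**Round-robin play.** Starting from $x^0\in\mathbf R^n_+$, players $1,\dots,n$ best respond in turn, repeatedly. Let $x^k$ be the profile after $k$ rounds, and define
$$\mathrm{err}_k=\max_l\frac{|x^k_l-a|}{a}.$$
The *convergence time* is the first $k$ with $\mathrm{err}_k\le\varepsilon$, where $0<\varepsilon<1$. We write $T_f(n,\varepsilon)$ for its supremum over starts.

A player facing $y>1$ plays $0$. Once some player faces $y\le1$, the total stays at most $1$, and this happens during the first round. At the cost of one round, *we assume from now on that $\mathbf 1^Tx^0\le1$.*

**Notation.** Number the moves $t=1,2,\dots$, and write $x_{(k-1)n+l}=x^k_l$ for $k\ge0$ and $1\le l\le n$. For $t\ge0$, put
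$$X_t=x_{t-n+1}+\dots+x_t,\qquad y_t=X_t-x_t,\qquad s_t=1-X_t.$$
For $t\ge1$ we have $y_t=Y(X_t)$, and the dynamics are
$$x_t=\psi(s_t),\qquad x_t+s_t=x_{t-n}+s_{t-1}.\tag{3}$$
In words, each player pools her old action with the slack, keeps part, and passes the rest on. Her action changes by $d_t=x_t-x_{t-n}=s_{t-1}-s_t$.

The deviations from equilibrium are $e_t=x_t-a$, $e^k=x^k-a\mathbf 1$ and $\sigma_t=s_t-s^\star$. The running sum $h_t=e_{1-n}+\dots+e_t$ satisfies
$$h_t-h_{t-1}=e_t,\qquad h_t-h_{t-n}=-\sigma_t\qquad(t\ge1).\tag{4}$$
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $f$ and may change between lines. Terms $o(1)$ refer to $n\to\infty$ and are uniform in the start and the round.

### 1.1 A quadratic upper bound

For every payout and every fixed $\varepsilon$, we have $T_f(n,\varepsilon)=O(n^2)$. The main step, which we reuse in §2, is to show that large actions spread out.

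**Potential.** For $t\ge1$, define
$$V_t=\frac12\sum_{u=t-n+1}^{t}x_u^2+\int_0^{s_t}\psi(s)\,ds .$$
For $t>n$, equations (2) and (1) give
$$V_{t-1}-V_t=\int_{X_t}^{X_{t-1}}\big(Y(u)-Y(X_t)\big)\,du\ \ge\ \tfrac12y_td_t^2\ \ge\ c\,d_t^2 .\tag{5}$$
The last step needs $y_t\ge c$. To check this, set $u=t-n$. By (3),
$$x_u\le Ks_u\le K(x_{u+1}+s_{u+1})\le K(K+1)x_{u+1}\le K(K+1)y_t,$$
while $x_u+y_t=X_{t-1}\ge m$.

**Spreading.** Write $v_k=V_{kn}$. We claim that
$$v_k\le C\big(k^{-1/2}+1/n\big)\qquad(k\ge1).\tag{6}$$
The same bound then holds for $\|x^k\|_2^2$ and $\|e^k\|_2^2$, and for $s_t^2$ throughout round $k$.

Let $M$ be the largest slack in round $k$. Then $v_k\le KM/2+KM^2/2\le KM$. Suppose that $k\ge2$ and $v_k>2K^2/n$, so that $2K/M<n$.

The slacks in the round sum to at most $K$, so at most $2K/M$ of them exceed $M/2$. The slack therefore changes by at least $M/2$ over some stretch of at most $2K/M$ moves in the round. By Cauchy–Schwarz, $\sum d_t^2\ge M^3/(8K)$ over the round, and (5) gives $v_{k-1}\ge v_k+cv_k^3$.

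Since $v_k\le K$, this implies $v_k^{-2}-v_{k-1}^{-2}\ge c$. The sequence $v_k$ is nonincreasing, so the same inequality holds in each of the rounds $2,\dots,k$. Summing proves (6).

**Convergence.** Fix a positive integer $L$. By (5) and (6), some round $n^2<k\le(L+1)n^2$ has $\sum d_t^2\le C/(Ln^3)$. In that round the slack varies by at most $C/(n\sqrt L)$.

Some action in the round is at most $1/n$, so all of its slacks are $O(1/n)$. Hence $x_t=s_t+o(1/n)$, and the actions sum to $1-O(1/n)$. It follows that $\mathrm{err}_k\le C/\sqrt L+o(1)$. Choosing $L$ large in terms of $\varepsilon$ finishes the proof.

### 1.2 Lower bounds

There are absolute constants $c_0>0$ and $n_0$ such that every payout satisfies
$$T_f(n,\varepsilon)\ge c_0\big(n+\log(1/\varepsilon)\big)\qquad(n\ge n_0,\ \varepsilon\le1/50).\tag{7}$$
If also $|f'(1-s)-f'(1)|=O(s^\alpha)$ as $s\downarrow0$, for some $0<\alpha\le1$, then
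$$T_f(n,1/50)=\Omega(n^{1+\alpha}).\tag{8}$$
We prove these by following one Fourier mode of $h$.

**A Fourier identity.** Fix an integer $j$ and let $\nu=1+O(1/n)$. Appendix A shows that, for large $n$, the equation $\omega^n=1+\nu-\nu\omega$ has a root
$$\omega=\exp\Big(\frac{2\pi\mathrm ij}{n+\nu}+\frac{4\pi^2j^2}{n^3}+O(n^{-4})\Big).\tag{9}$$
Given any sequence $(Z_t)_{t>-n}$, define
$$\eta_t=(Z_t-Z_{t-n})+\nu(Z_t-Z_{t-1}),\qquad F_k=\frac1n\Big(\sum_{l=1}^n\omega^lZ_{(k-1)n+l}+\nu\omega Z_{kn}\Big).$$
Then
$$\omega^{kn}F_k=F_0+\frac1n\sum_{t=1}^{kn}\omega^t\eta_t.\tag{10}$$
To prove this, let $L_t=\sum_{u=t-n+1}^t\omega^{u+n}Z_u+\nu\omega^{t+1}Z_t$. We have $L_{kn}=n\omega^{kn}F_k$, and
$$L_t-L_{t-1}=\omega^t\big((\omega^n+\nu\omega)Z_t-Z_{t-n}-\nu Z_{t-1}\big)=\omega^t\eta_t.$$

When $j\ne0$, the equation for $\omega$ gives $\sum_{l=1}^n\omega^l+\nu\omega=0$. Adding a constant to $Z$ then leaves $F_k$ unchanged, so
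$$|F_k|\le(1+o(1))\max_{1\le l\le n}|Z_{(k-1)n+l}-Z_{kn}|.\tag{11}$$

**A slow start.** Let $r=\lfloor(n-1)/2\rfloor$. The first $r$ players start at $3a/2$, the next $r$ at $a/2$, and the rest at $a$. For $n\ge18$, we claim that
$$x_t=\theta_tx_{t-1}+(1-\theta_t)x_{t-n}\quad\text{for some }\theta_t\in[0,2/3],\qquad t\ge1.\tag{12}$$
In particular, all actions stay in $[a/2,3a/2]$.

We argue by induction, noting that $y_0=Y(X_0)$ for this start. Before move $t$, no player holds more than a fraction $3/n$ of $X_{t-1}$. Both $y_{t-1}$ and $X_t$ are thus at least $(1-3/n)X_{t-1}$. By (1), the slope of $Y$ between $X_{t-1}$ and $X_t$ is at least $(1-3/n)(2-3/n)\ge3/2$. So $X_t-X_{t-1}=\theta_t(y_t-y_{t-1})$ for some $\theta_t\in[0,2/3]$, which is (12).

We also have $Y(X)/X\ge5/6$ at both $X_t$ and $q$. Applying (1) at the smaller of these shows that the slope of $Y$ between them is at least $3/2$. Hence $|\sigma_t|\le2|e_t|\le a$.

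**Dependence on the accuracy.** Solving (12) for $x_{t-n}$ gives $|e_{t-n}|\le5\max\{|e_t|,|e_{t-1}|\}$. Applying this first to players $2,\dots,n$ and then to player $1$ gives $\mathrm{err}_{k-1}\le25\,\mathrm{err}_k$. Therefore $\mathrm{err}_k\ge25^{-k}/2$.

**Dependence on the number of players.** Use (10) with $Z=h$ and $j=\nu=1$. By (4), $\eta_t=e_t-\sigma_t$. The initial values of $h$ form a tent, so
$$F_0=\frac q2\int_0^1e^{2\pi\mathrm i\xi}\min\{\xi,1-\xi\}\,d\xi+O(q/n)=-\frac{q}{2\pi^2}+O(q/n),$$
with absolute implied constants.

Suppose that $|\eta_t|\le\gamma a$ for all $t$, and let $k\le\min\{n^2,n/\gamma\}/100$. For $n$ above an absolute constant, $|F_0|\ge0.05q$ and $1\le|\omega|^t\le3/2$ for $0\le t\le kn$. The last term of (10) is then at most $0.015q$ in modulus, so $|F_k|\ge0.023q$. On the other hand, (11) gives $|F_k|\le(1+o(1))\,q\,\mathrm{err}_k$. Thus $\mathrm{err}_k>1/50$.

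We may always take $\gamma=3/2$. Together with the bound on accuracy, this proves (7). Under the Hölder condition, (2) gives $\psi(s)=s+O(s^{1+\alpha})$. Since $s_t$ and $s^\star$ are $O(1/n)$ and $a\ge m/n$, we may take $\gamma=Cn^{-\alpha}$. This proves (8).

## 2 Smooth payouts

In this section, $f$ is a payout that is $C^3$ near $1$. By (2), $\psi$ is $C^2$ near $0$, with $\psi'(0)=1$ and $\psi''(0)=2\beta$, where
$$\beta=\frac{f''(1)}{2f'(1)}-1.$$
Let $G(u)=(e^{\beta u}-1)/\beta$, read as $G(u)=u$ when $\beta=0$. We measure the imbalance of a start by
$$A(x^0)=\Big|\frac1n\sum_{l=1}^ne^{2\pi\mathrm il/n}\,G\big(x^0_1+\dots+x^0_l-l/n\big)\Big|.$$
We will show that, for large $n$ and every start with $\mathbf 1^Tx^0\le1$,
$$\mathrm{err}_k\le Ce^{-(4\pi^2-o(1))k/n^2}\qquad(k\ge2n^2),\tag{13}$$
$$\mathrm{err}_k\ge c\,\big(A(x^0)-o(1)\big)\,e^{-(4\pi^2+o(1))k/n^2}\qquad(k\ge0).\tag{14}$$

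**Convergence time.** Whenever $A(x^0)$ is bounded away from zero, these bounds show that the convergence time is
$$(1+o(1))\,\frac{n^2}{4\pi^2}\log\frac1\varepsilon+O(n^2),\tag{15}$$
uniformly in $0<\varepsilon<1$.

This applies to $x^0=0$. It also applies, with probability tending to one, to the start used in [JDE+23], whose entries are independent and uniform on $(0,1/n)$. In these two cases $A(x^0)$ tends to
$$\Big|\int_0^1e^{2\pi\mathrm i\xi}G(-\lambda\xi)\,d\xi\Big|$$
with $\lambda=1$ and $\lambda=1/2$ respectively, the latter in probability by Kolmogorov's maximal inequality. The imaginary part of the integral is
$$\int_0^{1/2}\sin(2\pi\xi)\big(G(-\lambda\xi)-G(-\lambda\xi-\lambda/2)\big)\,d\xi,$$
which is positive because $G$ is strictly increasing. Since (13) is uniform over starts, $T_f(n,\varepsilon)$ is also given by (15).

### 2.1 Upper bound

By (6), all slacks are $O(n^{-1/2})$ from round $n^2$ on. On this range, $\psi'=1+o(1)$ and $Y'=2+o(1)$.

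**Energy.** Let $E_k$ be $v_k$ minus the value of the potential at equilibrium. Using $\mathbf 1^Te^k=-\sigma_{kn}$, we have for $k\ge n^2$ that
$$E_k=\tfrac12\|e^k\|_2^2+\int_{s^\star}^{s_{kn}}(\psi(s)-a)\,ds=\tfrac12\|e^k\|_2^2+\big(\tfrac12+o(1)\big)\sigma_{kn}^2.$$
In any round $k>n^2$, equation (3) gives
$$x_t-x_{t-1}=-(1+o(1))\,(x_t-x_{t-n}).\tag{16}$$
Write $z_l=e_{(k-1)n+l}$ for $0\le l\le n$, and let $D_k=\sum_{l=1}^n(z_l-z_{l-1})^2$. The identity in (5), together with (16), gives
$$E_{k-1}-E_k=(1+o(1))D_k.\tag{17}$$

**Decay of the energy.** The numbers $z_1,\dots,z_n$ sum to $-\sigma_{kn}$, and $\sigma_{kn}$ has the sign of $z_n$. They can therefore be neither all positive nor all negative. By Cauchy–Schwarz,
$$\|e^k\|_\infty\le\sqrt{nD_k},\qquad|\sigma_{kn}|\le2\sqrt{nD_k}.\tag{18}$$

Next, (16) at $t=kn$ gives $|z_n-z_0|\le2\sqrt{D_k}$. The sequence $\tilde z_l=z_l-(l/n)(z_n-z_0)$ has $\tilde z_n=\tilde z_0$, and its squared increments sum to at most $D_k$. The smallest nonzero eigenvalue of the Laplacian of an $n$-cycle is $4\sin^2(\pi/n)$. So $\tilde z$ lies within Euclidean distance $\sqrt{D_k}/(2\sin(\pi/n))$ of its mean.

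Passing back to $z$ costs at most $2\sqrt{nD_k}$, and the mean of $z$ is $-\sigma_{kn}/n$. With (18), we obtain
$$\sqrt{2E_k}\le\Big(\frac n{2\pi}+O(\sqrt n)\Big)\sqrt{D_k}.$$
By (17), $E_{k-1}\ge\big(1+(8\pi^2-o(1))/n^2\big)E_k$. Since $E_{n^2}\le C/n$ by (6), it follows that
$$\tfrac12\|e^k\|_2^2\le E_k\le\frac Cn\,e^{-(8\pi^2-o(1))k/n^2}\qquad(k\ge n^2).\tag{19}$$

**Individual actions.** By (16), $x_t$ lies between $x_{t-1}$ and $x_{t-n}$, so $\|e^k\|_\infty$ is nonincreasing for $k\ge n^2$. Let $k\ge2n^2$. By (17), some round $k-n^2<k'\le k$ has $D_{k'}\le2E_{k-n^2}/n^2$. Then (18) gives $\|e^k\|_\infty^2\le2E_{k-n^2}/n$. Together with (19) and $a\ge m/n$, this proves (13).

### 2.2 Lower bound

The nonlinear terms in the evolution of $h$ are too large to discard. We cancel them to second order by applying (10) with
$$Z_t=G(h_t),\qquad\nu=1/\psi'(s^\star)=1+O(1/n).$$

**Boundedness.** The function $\psi$ is strictly increasing on some interval $[0,\delta]$. Beyond that interval it is at least $\delta/K$, which exceeds $a$ for large $n$. So $e_t$ and $\sigma_t$ have the same sign for all $t\ge1$. By (4), $h_t$ then lies between $h_{t-1}$ and $h_{t-n}$. Since $|h_t|\le1$ for $t\le0$, the same bound holds for all $t$.

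**Cancellation.** The identity $G(h+u)-G(h)=e^{\beta h}G(u)$ and (4) give
$$\eta_t=-e^{\beta h_t}R(s_t),\qquad R(s)=G(s-s^\star)+\nu\,G(a-\psi(s)).$$
We have $R(s^\star)=0$, and the choice of $\nu$ gives $R'(s^\star)=0$. The second derivative is
$$R''(s)=\beta e^{\beta(s-s^\star)}+\nu e^{\beta(a-\psi(s))}\big(\beta\psi'(s)^2-\psi''(s)\big).$$
As $s\to0$ and $n\to\infty$, this tends to $2\beta-\psi''(0)=0$.

Fix $\gamma>0$. By (6) and Taylor's theorem, there is a $k_0$, independent of $n$ and of the start, such that $|\eta_t|\le\gamma e_t^2$ after round $k_0$ for all large $n$. In the earlier rounds we use
$$|\eta_t|\le C(|e_t|+|\sigma_t|)\le C(x_t+1/n),$$
which sums to at most $C$ per round.

**Accumulated error.** Using (6) for $k\le n^2$ and (19) afterwards, we find
$$\frac1n\sum_{k\ge1}e^{6\pi^2k/n^2}\|e^k\|_2^2\le C.$$
It follows that $\frac1n\sum_{t\ge1}e^{6\pi^2t/n^3}|\eta_t|\le C(k_0/n+\gamma)$ for large $n$. Since $\gamma$ was arbitrary,
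$$\frac1n\sum_{t\ge1}e^{6\pi^2t/n^3}|\eta_t|=o(1).\tag{20}$$

**The slowest mode.** Take $j=1$. For large $n$, (9) gives $|\omega|\le e^{6\pi^2/n^3}$. So (10) and (20) give $\omega^{kn}F_k=F_0+o(1)$, uniformly over all $k$.

For $1\le l\le n$, we have $\omega^l=e^{2\pi\mathrm il/n}+O(1/n)$ and $la=l/n+O(1/n)$. Hence $|F_0|=A(x^0)+O(1/n)$. Because $G$ is Lipschitz on $[-1,1]$, (11) gives $|F_k|\le C\|e^k\|_1\le C\,\mathrm{err}_k$. Finally, $|\omega|^{kn}=e^{(4\pi^2+o(1))k/n^2}$, and (14) follows.

### 2.3 Scaling limit

The same calculation describes the whole trajectory. Place the players around the circle $\mathbf R/\mathbf Z$ by setting $h^k(\xi)=h_{(k-1)n+\lceil n\xi\rceil}$ for $0<\xi\le1$. Let $\zeta$ solve the heat equation $\zeta_\tau=\zeta_{\xi\xi}$ on the circle with initial value $G(h^0)$, and put $H=G^{-1}(\zeta)$. For $\tau>0$,
$$H_\tau=H_{\xi\xi}+\beta H_\xi^2.$$
Thus $u=H_\xi$ solves the viscous Burgers equation $u_\tau=u_{\xi\xi}+2\beta uu_\xi$. For every fixed $\tau_1$, we claim that
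$$\max_{k\le\tau_1n^2}\int_0^1\Big|h^k(\xi)-H\Big(\frac k{n^2},\,\xi-\frac{k\nu}{n+\nu}\Big)\Big|^2d\xi=o(1).\tag{21}$$
The imbalance travels around the circle at about one player per round, while its shape follows the Burgers equation.

**Proof.** Fix any integer $j$. The weights $|\omega|^t$ are bounded for $t\le\tau_1n^3$, so (9), (10) and (20) give
$$F_k=e^{2\pi\mathrm ijk\nu/(n+\nu)}\,e^{-4\pi^2j^2k/n^2}F_0+o(1).$$
Also $F_k=\int_0^1e^{2\pi\mathrm ij\xi}G(h^k(\xi))\,d\xi+O(1/n)$. Each fixed Fourier coefficient of $G(h^k)$ is therefore within $o(1)$ of the corresponding coefficient of the rotated $\zeta$.

Since $\|e^k\|_1\le2$, the functions $G(h^k)$ have uniformly bounded variation. Their Fourier coefficients, and hence those of $\zeta$, are at most $C/|j|$ for $j\ne0$. Parseval's identity now gives convergence in $L^2$. Applying $G^{-1}$, which is Lipschitz on $G([-1,1])$, proves (21).

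## 3 Payouts with faster convergence

The lower bounds of §1.2 are tight. For each $n\ge2$ there is a strictly concave payout $f_n$ with
$$T_{f_n}(n,\varepsilon)=O\big(n+\log(1/\varepsilon)\big),\tag{22}$$
where the implied constant is absolute. For each $0<\alpha<1$ there is also a single strictly concave payout $f$, satisfying the Hölder condition in (8), with
$$T_f(n,\varepsilon)=O\Big(\frac{n^{1+\alpha}}\varepsilon+\frac{n^{2\alpha}}{\varepsilon^2}\log\frac n\varepsilon\Big).\tag{23}$$
By (8), this payout has $T_f(n,\varepsilon)=\Theta(n^{1+\alpha})$ for each fixed $\varepsilon\le1/50$.

The idea is to make deficits travel around the circle faster than excesses, so that the two collide and cancel. In this section, $c$ is an absolute constant.

**Construction.** For (22) and (23) respectively, define on $[0,1]$
$$\chi(s)=\max\Big\{s,\ 2s-\frac1{n+1}\Big\}\qquad\text{or}\qquad\chi(s)=s+\frac{s^{1+\alpha}}{1+\alpha}.$$
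Both functions are convex, with slopes in $[1,2]$. Set $P(s)=s$ for $s\le0$, and
$$P(s)=s\exp\Big(-\int_0^s\Big(\frac1u-\frac1{\chi(u)}\Big)du\Big)\qquad(0<s\le1).$$
For $s>0$ we have $P'=P/\chi>0$, which tends to $1$ as $s\downarrow0$. Moreover, $(\log P')'=(1-\chi')/\chi\le0$ almost everywhere. So $P$ is $C^1$, increasing and concave.

Let $f(t)=tP(1-t)$. Its derivative $P(1-t)-tP'(1-t)$ is strictly decreasing, so $f$ is a strictly concave payout. By (2), $\psi=P/P'=\chi$ on $[0,1-m]$. In the second example $P'(s)=1+O(s^\alpha)$, which gives the Hölder condition.

**Excess and deficit.** Fix levels $0<s_-\le s_+<1$, and define
$$M^+_k=\sum_l\big(x^k_l-\chi(s_+)\big)^++(s_{kn}-s_+)^+,$$
$$M^-_k=\sum_l\big(\chi(s_-)-x^k_l\big)^++(s_--s_{kn})^+.$$
Let $\kappa_+$ be the right derivative of $\chi$ at $s_+$, and $\kappa_-$ its left derivative at $s_-$. If $\Delta=\kappa_+-\kappa_->0$, we claim that
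$$M^+_kM^-_k\le2M^+_0M^-_0\,e^{-c\Delta^2k}\qquad(k\ge51n/\Delta).\tag{24}$$
We bound each factor by the survival probability of a random walk, and then show that the two walks rarely both survive.

**The walks.** Call a time $t\ge1$ *high* if $s_t>s_+$, and *low* if $s_t<s_-$. Let $\mu_t=x_t+s_t-\chi(s_+)-s_+$, which is positive exactly at high times. By convexity, there are numbers $0<p_t\le1/(1+\kappa_+)$ with
$$(s_t-s_+)^+=p_t\mu_t^+,\qquad\big(x_t-\chi(s_+)\big)^+=(1-p_t)\mu_t^+.$$
At times that are not high, we take $p_t=1/(1+\kappa_+)$. By (3),
$$\mu_t^+\le\big(x_{t-n}-\chi(s_+)\big)^++(s_{t-1}-s_+)^+.\tag{25}$$
If $M_0^+=0$, this shows that $M_k^+=0$, so assume $M_0^+>0$.

The *excess walk* starts at time $l\in\{1,\dots,n\}$ with weight $(x^0_l-\chi(s_+))^+$. Time $1$ receives the additional weight $(s_0-s_+)^+$, and the weights are normalized by $M_0^+$. From time $t$, the walk takes a *short* step to $t+1$ with probability $p_t$, and otherwise a *long* step to $t+n$. It *survives* if every time it visits in $\{1,\dots,kn\}$ is high.

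Let $W_t$ be $M_0^+$ times the probability that the walk visits $t$ and that all its visits up to and including $t$ are high. Induction on (25) gives $\mu_t^+\le W_t$. A surviving walk leaves $\{1,\dots,kn\}$ either by a long step from round $k$ or by a short step from $kn$. Therefore
$$M^+_k\le\sum_{t=(k-1)n+1}^{kn}(1-p_t)W_t+p_{kn}W_{kn}=M^+_0\Pr[\text{the excess walk survives}].$$

Define an independent *deficit walk* in the same way, using low times and reversed signs. Its short steps have probabilities in $[1/(1+\kappa_-),1/2]$, and it gives the corresponding bound on $M_k^-$. No time is both high and low. If both walks survive, they consequently visit no common time up to $kn$.

**Collisions.** Let $J=\lfloor k/3\rfloor$, so that $J\ge16n/\Delta$. Let $S^+$ and $S^-$ count the short steps that the excess and deficit walks take before their $J$th long step.

Drive each walk with independent uniform variables. Then $S^+$ is at most a sum of $J$ independent geometric variables of mean $1/\kappa_+$, and $S^-$ is at least such a sum with mean $1/\kappa_-$. These means are at most $1$ and differ by at least $\Delta/4$. By Bernstein's inequality, both sums are within $J\Delta/16$ of their expectations, except with probability at most $2e^{-c\Delta^2k}$. Outside that event,
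$$S^+\le J,\qquad S^-\ge S^++J\Delta/8\ge S^++2n.$$

These inequalities force a common time. Draw the walks in $\mathbf Z^2$, where $(u,v)$ represents time $u+nv$. Short steps go right and long steps go up. If the starting times are $l_-$ and $l_+$, start the deficit walk at $(l_-,0)$ and the excess walk at $(l_++n,-1)$.

In row $v\ge0$, let $u_v$ be the column where the excess walk enters, and let $[b_v,b_{v+1}]$ be the columns that the deficit walk visits. Then $u_0>n\ge b_0$, while
$$u_{J-1}\le2n+S^+\le S^-\le b_J.$$
Take the first $v\le J-1$ with $u_v\le b_{v+1}$. We have $u_v>b_v$: this was just shown for $v=0$, and otherwise $u_v\ge u_{v-1}>b_v$. Both walks therefore visit $(u_v,v)$. Its time is at most $2n+J+n(J-1)\le3nJ\le kn$. This proves (24).

**Convergence time.** Since $\mathbf 1^Te^k+\sigma_{kn}=0$, the excess and the deficit at level $s^\star$ are equal. They are at most $1$, and they bound both the excess at any higher level and the deficit at any lower level.

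For $0\le\rho\le1/4$, apply (24) to the two pairs of levels
$$\big(s^\star,(1+\rho)s^\star\big)\qquad\text{and}\qquad\big((1-\rho)s^\star,s^\star\big).$$
Let $\Delta$ be the smaller of the two gaps in slope. If $\Delta>0$ and $k\ge51n/\Delta$, the excess above $(1+\rho)s^\star$ and the deficit below $(1-\rho)s^\star$ are each at most $\sqrt2e^{-c\Delta^2k}$.

Since $s^\star\le a$ and $na+s^\star=1$, we have $a\ge1/(n+1)$ and $|\chi((1\pm\rho)s^\star)-a|\le2\rho a$. Hence
$$\mathrm{err}_k\le2\rho+\sqrt2\,(n+1)\,e^{-c\Delta^2k}\qquad(k\ge51n/\Delta).$$
In the first example, $s^\star=1/(n+1)$ is the kink of $\chi$. Taking $\rho=0$ gives $\Delta=1$ and proves (22). In the second, $s^\star=\Theta(1/n)$. Taking $\rho=\varepsilon/4$ gives $\Delta=\Omega(\varepsilon n^{-\alpha})$ and proves (23).

## 4 Batched decentralized exchanges

**Arbitrage.** Consider a constant product pool with reserves $R_1,R_2$, fee parameter $\gamma$, and external price $0<p<\gamma R_2/R_1$. Its arbitrage payout is
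$$f(t)=\frac{\gamma R_2t}{R_1+\gamma t}-pt.$$
This payout is smooth at its break-even point, as is the power payout also simulated in [JDE+23]. So (15) applies to both. The reserves, fee and external price do not affect its leading term.

By (6), for large $n$ the total trade comes within any fixed distance of its equilibrium value after a number of rounds independent of $n$. The pool's price therefore settles quickly. It is the division of the trade among arbitrageurs that takes order $n^2$ rounds, or $n^3$ moves.

**Lottery contests.** The contest $f(t)=1-t$, for $t>0$, is discontinuous at $0$ and so is not a payout in our sense. However, it agrees on $[1/2,\infty)$ with a smooth payout. From the slow start of §1.2, the total stays within $O(1/n)$ of $1$, so the two games have the same trajectory for large $n$. For this start, $A(x^0)$ tends to the modulus of
$$\int_0^1\cos(2\pi\xi)\,G\big(\tfrac12\min\{\xi,1-\xi\}\big)\,d\xi,$$
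which is negative because $G$ is strictly increasing. Hence (15) also holds for lottery contests from this start.

## 5 Conclusion

At a fixed small accuracy, round-robin play with a differentiable concave payout takes between order $n$ and order $n^2$ rounds from the worst start. Hölder regularity at the break-even point determines the best possible exponent, and all payouts that are $C^3$ there share the rate $4\pi^2/n^2$. Our results assume a fixed order of play and no budget constraints. Finding the rate when some players have budgets remains open.

## A The characteristic root

We verify (9). For large $n$, the map
$$\theta\mapsto\frac1n\Big(2\pi\mathrm ij+\log\big(1+\nu-\nu e^\theta\big)\Big)$$
sends the disc $|\theta|\le(2\pi|j|+1)/n$ into itself and has derivative $O(1/n)$ there. It therefore has a fixed point $\theta$, and $\omega=e^\theta$ solves $\omega^n=1+\nu-\nu\omega$. Expanding the logarithm gives
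$$(n+\nu)\theta=2\pi\mathrm ij-\tfrac12\nu(1+\nu)\theta^2+O(n^{-3}).$$
It follows first that $\theta=2\pi\mathrm ij/n+O(n^{-2})$, and so $\theta^2=-4\pi^2j^2/n^2+O(n^{-3})$. Substituting this back, with $\nu=1+O(1/n)$, gives (9).
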